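# A Short Convergence Proof for Quantized Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** QuAFL is a federated learning algorithm that tolerates heterogeneous data, clients of different speeds, and quantized messages. The convergence proof of Zakerinia, Talaei, Nadiradze and Alistarh passes through more than twenty intermediate statements. We give a proof from three short lemmas, using as our only external result the guarantee of the quantizer that the algorithm calls. The lemmas concern averages over the whole run, and they combine into one linear inequality in one unknown. The resulting bound is also stronger: $sn^2$ replaces $n^3$ in the required number of rounds, where $s$ of the $n$ clients are sampled per round, and the server's model converges under the same condition. Finally, we identify a condition on client speeds that the original proof uses tacitly for its leading constant, and show that it cannot simply be dropped.

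## 1 INTRODUCTION

Federated learning trains a shared model on data that stays with the clients (McMahan et al., 2017). In a large system the clients hold different data, compute at different speeds, and have limited bandwidth. The QuAFL algorithm of Zakerinia et al. (2024) addresses these three difficulties together. Their main theorem gives the rate $O(1/\sqrt{sT})$ on smooth non-convex objectives after $T$ rounds, with $O(d\log n+\log T)$ expected bits per message in dimension $d$.

The proof is long. It shows that the variance of the models contracts in each round, up to a perturbation, and sums the resulting recursion. It then bounds the second moment of the sampled update through a chain of eight lemmas. Decoding failures and communication cost each receive a further argument.

**Contribution.** We prove the theorem without the contraction estimate or that chain of lemmas, and we handle decoding and communication in one step. The algorithm, the assumptions and the parameters are those of the original. Each guarantee improves, as the table shows.

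| | Zakerinia et al. | This paper |
|---|---|---|
| Rounds required, mean model | $\Omega(n^3)$ | $\Omega(sn^2)$ |
| Rounds required, server model | $\Omega(n^4)$ | $\Omega(sn^2)$ |
| Coefficient of the variance term | $36$ | $15/4$ |
| Expected bits per message | $O(d\log n+\log T)$ | $O(d\log(s+1)+\log T)$ |

**Overview.** The theorem concerns a time average, so only the time average of the client–server distance needs a bound. Local updates increase the variance of the models by an amount at most *linear* in this distance. Model averaging decreases it by an amount *quadratic* in the distance. The variance starts at zero and is never negative, so the total decrease is at most the total increase. This bounds the distance.

We then take as our only unknown the sum of the mean squared gradient and the mean squared distance, suitably scaled. The descent inequality bounds this unknown by explicit terms plus one fifth of itself. Solving gives convergence at the mean, convergence at the server, and the distance bound that the quantizer needs.

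**Related Work.** The original analysis is closely related to that of SwarmSGD (Nadiradze et al., 2021). Leconte et al. (2023) change QuAFL's client update and improve the dependence on $n$, again through a contraction of the model variance. Ortega and Jafarkhani (2024) analyze a different quantized asynchronous method, based on a buffer. The general frameworks of Koloskova et al. (2020) and Even et al. (2023) start from a mixing assumption and do not treat this quantizer.

Our individual tools are known. QuAFL's averaging rule is a sampled form of elastic averaging (Zhang et al., 2015). Measuring the decrease in variance by squared differences along edges is standard in consensus theory (Nedić et al., 2009), and random projection methods use a similar decrease (Wang et al., 2015). Closing a loop of inequalities between norms of whole trajectories is the small-gain method (Nedić et al., 2017). Descent at the mean model follows Lian et al. (2017), and our local drift bound is of the usual kind (Karimireddy et al., 2020). From Zakerinia et al. we keep the variance potential and the use of Jensen's inequality to count bits. Our contribution is to combine these tools into a short proof.

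## 2 THE ALGORITHM

### 2.1 System Overview

**Optimization Setting.** A server and $n$ clients minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Client $i$ can query an unbiased stochastic gradient $\tilde g_i$ of $f_i$, with a fresh sample for each query. At the start of round $t$, the server holds $X_t$ and client $i$ holds $X_t^i$. All models start at $0$. Their mean is
$$\mu_t=\frac{1}{n+1}\Big(X_t+\sum_{i=1}^nX_t^i\Big).$$
We write $\mathbb E_t$ for expectation given the history before round $t$.

**System Model.** We use the probabilistic model analyzed by Zakerinia et al. (2024, Appendix B.1), in which a client's local work is drawn in the round that uses it. In round $t$, client $i$ has an SGD path
$$Z^i_{t,0}=X^i_t,\qquad Z^i_{t,q+1}=Z^i_{t,q}-\eta\,\tilde g_i(Z^i_{t,q})\qquad(0\le q<K),$$
of which it completes $\mathcal H^i_t\in\{0,\dots,K\}$ steps. The server draws a uniformly random set $S_t$ of $s$ clients. Given the history, the paths, the step counts and $S_t$ are mutually independent. Paths of clients outside $S_t$ are defined for convenience and have no effect on the run.

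### 2.2 Algorithm Description

Let $H_i=\mathbb E_t\mathcal H^i_t$ be the speed of client $i$. Put $H=\min_iH_i$ and $\eta_i=H/H_i$. The client's weighted progress and outgoing model are
$$u^i_t=\eta_i\big(X^i_t-Z^i_{t,\mathcal H^i_t}\big),\qquad Y^i_t=X^i_t-u^i_t .$$
Each $i\in S_t$ sends $Y^i_t$, which the server decodes using $X_t$ as a key. The server sends $X_t$, which client $i$ decodes using $X^i_t$ as a key. Let $e^i_t$ and $\hat e^i_t$ be the respective quantization errors. The new models are
$$X_{t+1}=\frac{X_t+\sum_{i\in S_t}(Y^i_t+e^i_t)}{s+1},\qquad X^i_{t+1}=\frac{X_t+\hat e^i_t+sY^i_t}{s+1}\quad(i\in S_t).\tag{1}$$
Clients outside $S_t$ keep their models.

## 3 CONVERGENCE ANALYSIS

### 3.1 Analytical Assumptions

We make the five assumptions of Zakerinia et al. For all $i$, $x$ and $y$:

1. **Lower bound:** $f(x)\ge f_*$.
2. **Smoothness:** $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$, where $L>0$.
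3. **Variance:** $\mathbb E\|\tilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$, where $\sigma>0$.
4. **Dissimilarity:** $\frac1n\sum_i\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$, where $B\ge1$.
5. **Progress:** the speeds are fixed numbers with $0<H_i\le K$.

**Quantization Procedure.** QuAFL calls the lattice quantizer of Davies et al. (2021, Lemma 23 of the full version); see also Nadiradze et al. (2021, Corollary 2.1). Its guarantee is as follows.

**Lemma 3.1 (Davies et al.).** *Fix $R\ge3$ and $\gamma>0$, and let $\varepsilon=(R^2+7)\gamma$. For an input $x$ and a key $y$ with $\|x-y\|\le R^{R^d}\gamma$, put $\rho=R+\|x-y\|/\gamma$. There is a random vector $Q(x)$ such that:*

1. *$\mathbb E\,Q(x)=x$ and $\|Q(x)-x\|\le\varepsilon$;*
2. *except with probability $O(R^{-d}\log\log\rho)$, the receiver obtains $Q(x)$ using $O(d\log\rho)$ bits.*

Each sender uses its own fresh randomness in each round. The errors in the server's $s$ messages may depend on one another.

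We call the exception in part 2 a *failure*. If $\|x-y\|>R^{R^d}\gamma$, we also declare a failure and set $Q(x)=x$. The *ideal run* is the process (1) in which every receiver is given $Q(x)$, even when the message fails. Let $\mathcal E$ be the event that no message of the ideal run fails. On $\mathcal E$, the actual and ideal runs coincide.

### 3.2 Main Results

Write
$$\Delta=f(\mu_0)-f_*,\qquad V=\frac{\sigma^2}{n}\sum_{i=1}^n\eta_i^2+2KG^2 .$$
We allow a parameter $\theta\in(0,1]$ in the quantizer's resolution. The original choice is $\theta=1$.

**Theorem 3.2.** *Suppose that $T\ge3000\,s(n+1)^2L^2(BK/H)^4$, and set*
$$\eta=\frac{n+1}{H\sqrt{sT}},\qquad R=2+T^{3/d},\qquad\gamma^2=\frac{\eta^2}{(R^2+7)^2}\Big(V+\frac{\theta\Delta}{L}\Big).$$
*Then $\Pr[\mathcal E]\ge1-O(1/T)$, and QuAFL satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(\mu_t)\|^2\,\mathbf 1_{\mathcal E}\big]\le\Gamma,$$
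*where*
$$\Gamma=\frac54\left[\Big(2+\frac{\theta}{sH^2}\Big)\frac{\Delta}{\sqrt{sT}}+\frac{3KLV}{H^2\sqrt{sT}}+\frac{(n+1)^2L^2}{sH^2T}\Big(238s^2KV+4K\sigma^2+\frac{6\theta\Delta}{L}\Big)\right].$$
*The ideal run satisfies this bound without the indicator. The expected number of bits sent on $\mathcal E$ is $O\big(sT(d\log(s+1)+\log T)\big)$. The hidden constants depend only on $B,K,L,H$ and $\theta$.*

**Discussion.** We compare with Theorem 3.2 of Zakerinia et al., in the form restated and proved in their appendix. For $\theta=1$ and $T\ge\Omega(n^3)$, it asserts the rate
$$\frac{4\Delta}{\sqrt{sT}}+\frac{36KLV}{H^2\sqrt{sT}}+O\Big(\frac{n^3K^2L^2V}{H^3T}\Big)\tag{2}$$
with probability $1-O(1/T)$, using $O(sT(d\log n+\log T))$ expected bits. As here, the constant in the condition on $T$ depends on $B,K,L,H$. Since $s\le n$, Theorem 3.2 covers their range of $T$ and gives their bit bound. The three terms of (2) follow from $\Gamma$ as follows.

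- *First term.* Our coefficient is at most $15/4$ when $sH^2\ge1$. The original proof needs this condition too: its Lemma B.17 replaces $2+2/(sH^2)$ by $4$. Without the condition, the constant $4$ can fail for errors allowed by Lemma 3.1, as Appendix A.6 shows. Theorem 3.2 gives a valid coefficient for all speeds, and the choice $\theta=\min\{1,H^2\}$ gives (2) for all speeds.
- *Second term.* Our coefficient is $15/4$.
- *Third term.* Use $s\le n$, $H\le K$ and $\sigma^2\le nV$, the last because some $\eta_i$ equals $1$. The $O(\cdot)$ in (2) also absorbs a term in $\Delta$. That term has order $n^3KL\Delta/(sH^3T)$ in their Lemma B.17, and the smaller order $n^2L\Delta/(sH^2T)$ here.

Once $\Pr[\mathcal E]\ge15/16$, dividing by this probability turns $15/4$ into at most $4$. The comparison therefore also holds for expectations conditioned on $\mathcal E$.

**Convergence at the Server.** No additional rounds are needed for the server's model.

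**Corollary 3.3.** *Under the hypotheses of Theorem 3.2,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\|\nabla f(X_t)\|^2\,\mathbf 1_{\mathcal E}\big]\le2\Gamma .$$

### 3.3 Overview of the Analysis

From now on all variables refer to the ideal run. For a family of random vectors $A^i_t$, define the $L^2$ norm
$$\|A^i_t\|_{\rm av}=\Big(\frac1{nT}\sum_{t=0}^{T-1}\sum_{i=1}^n\mathbb E\|A^i_t\|^2\Big)^{1/2}.$$
The family need not depend on $i$. The client–server distance, the size of an update, and our unknown are
$$D=\|X^i_t-X_t\|_{\rm av},\qquad U=\|u^i_t\|_{\rm av},\qquad N=\|\nabla f(\mu_t)\|_{\rm av}^2+L^2D^2 .$$
Let $m_t=\frac1{n\eta H}\sum_i\mathbb E_tu^i_t$ be the normalized expected update.

The following three lemmas hold under the hypotheses of Theorem 3.2 and are proved in the Appendix. The first bounds the size and bias of the updates in terms of $N$.

**Lemma 3.4.** *Let $W=2\eta^2K(V+2KB^2N)$. Then*
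$$U^2\le W,\qquad\|m_t-\nabla f(\mu_t)\|_{\rm av}^2\le2L^2\big(D^2+W+2\eta^2K\sigma^2\big).$$

The second replaces the contraction argument. Its proof uses no property of the objective.

**Lemma 3.5.** $D^2\le38s^2U^2+2\varepsilon^2$.

The third is the descent inequality, summed over the run.

**Lemma 3.6.**
$$\|\nabla f(\mu_t)\|_{\rm av}^2\le\frac{2\Delta}{\sqrt{sT}}+\|m_t-\nabla f(\mu_t)\|_{\rm av}^2+\frac{L(U^2+\varepsilon^2/s)}{\eta^2H^2\sqrt{sT}} .$$

**Final argument.** Add $L^2D^2$ to both sides of Lemma 3.6 and apply Lemma 3.4. By Lemma 3.5, $3D^2+2W\le116s^2W+6\varepsilon^2$. We obtain
$$N\le\frac{2\Delta}{\sqrt{sT}}+\frac{L\varepsilon^2}{s\eta^2H^2\sqrt{sT}}+6L^2\varepsilon^2+4L^2\eta^2K\sigma^2+\lambda\,(V+2KB^2N),\tag{3}$$
where
$$\lambda=\frac{2KL}{H^2\sqrt{sT}}+232s^2KL^2\eta^2 .$$
Since $BK/H\ge1$ and $s(n+1)\ge2$, the condition on $T$ gives
$$2KB^2\lambda\le\frac{2}{\sqrt{3000}}+\frac{464}{3000}<\frac15 .$$
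Move the term in $N$ to the left of (3) and substitute $\varepsilon^2=\eta^2(V+\theta\Delta/L)$. Using $s,K\ge1$, we get
$$N\le\Gamma .\tag{4}$$
This is the claimed rate for the ideal run. The rate for the actual run follows because the two agree on $\mathcal E$. Appendix A.5 deduces the failure probability, the bit count and Corollary 3.3 from (4).

## 4 CONCLUSION AND LIMITATIONS

The convergence of QuAFL follows from one estimate on local steps and two telescoping sums, one for the model variance and one for the objective. Like the original analysis, ours treats step counts as fresh random variables with fixed conditional means. It does not cover a system in which a client's expected step count depends on the time since its last contact. It also gives no guarantee after a decoding failure.

## A The Complete Analysis

### A.1 Notation and Basic Facts

All second moments below are finite. This follows by induction over steps, because the gradients are Lipschitz and all noise has finite variance. Put
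$$\alpha=\frac{s\eta H}{n+1}=\sqrt{s/T}.$$
The condition on $T$ gives $\eta KL\le1/4$ and $\alpha L\le1$.

The variance of the models is
$$\Phi_t=\min_{c\in\mathbb R^d}\Big(\|X_t-c\|^2+\sum_i\|X^i_t-c\|^2\Big),$$
and the minimum is attained at $c=\mu_t$. Comparing $c=\mu_t$ with $c=X_t$ gives
$$\|X^i_t-\mu_t\|_{\rm av}\le D.\tag{5}$$
If a family $A^i_t$ is determined by the history and the local work of round $t$, then it is independent of $S_t$. Hence
$$\frac1{sT}\sum_{t=0}^{T-1}\mathbb E\sum_{i\in S_t}\|A^i_t\|^2=\|A^i_t\|_{\rm av}^2.\tag{6}$$

### A.2 Properties of Local Steps

*Proof of Lemma 3.4.* Fix $i$ and $t$. Write $x=X^i_t$ and $Z_q=Z^i_{t,q}$, and let
$$r^i_t=\max_{q\le K}\big(\mathbb E_t\|Z_q-x\|^2\big)^{1/2}.$$
With the martingale differences $\xi_k=\tilde g_i(Z_k)-\nabla f_i(Z_k)$, we have
$$x-Z_q=\eta\sum_{k<q}\big(\nabla f_i(x)+\xi_k\big)+\eta\sum_{k<q}\big(\nabla f_i(Z_k)-\nabla f_i(x)\big).$$
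The triangle inequality in $L^2$ gives
$$r^i_t\le\eta\big(K^2\|\nabla f_i(x)\|^2+K\sigma^2\big)^{1/2}+\eta KL\,r^i_t .$$
Since $\eta KL\le1/4$, it follows that
$$(r^i_t)^2\le2\eta^2K\big(\sigma^2+K\|\nabla f_i(X^i_t)\|^2\big).\tag{7}$$
By Assumptions 2 and 4 and by (5),
$$\|\nabla f_i(X^i_t)\|_{\rm av}^2\le2\|\nabla f_i(\mu_t)\|_{\rm av}^2+2L^2D^2\le2G^2+2B^2N .$$
Averaging (7), first with the weights $\eta_i^2\le1$ and then without them, gives
$$\|\eta_ir^i_t\|_{\rm av}^2\le W,\qquad\|r^i_t\|_{\rm av}^2\le W+2\eta^2K\sigma^2.\tag{8}$$

The step count is independent of the path, so $\mathbb E_t\|u^i_t\|^2\le(\eta_ir^i_t)^2$. This proves $U^2\le W$. The same independence gives
$$\frac{\mathbb E_tu^i_t}{\eta H}=\sum_{q<K}\frac{\Pr_t[\mathcal H^i_t>q]}{H_i}\;\mathbb E_t\nabla f_i(Z_q).$$
The weights sum to $1$, so this vector is within $Lr^i_t$ of $\nabla f_i(X^i_t)$. Averaging over $i$, we find
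$$\|m_t-\nabla f(\mu_t)\|\le\frac Ln\sum_i\big(r^i_t+\|X^i_t-\mu_t\|\big).$$
Square, apply Jensen's inequality, and use (5) and (8). ∎

### A.3 Bounding the Client–Server Distance

*Proof of Lemma 3.5.* We follow the sum of the squared distances from the $n+1$ models to the fixed point $\mu_t$ during round $t$. It starts at $\Phi_t$ and ends at a value no smaller than $\Phi_{t+1}$. The update (1) splits into three moves.

*Local progress.* Each sampled client moves from $X^i_t$ to $Y^i_t$. The sum changes by
$$\sum_{i\in S_t}\big(\|Y^i_t-\mu_t\|^2-\|X^i_t-\mu_t\|^2\big).$$

*Averaging.* Put $\delta_i=Y^i_t-X_t$. Each sampled client moves by $-\delta_i/(s+1)$, and the server moves by $\sum_{i\in S_t}\delta_i/(s+1)$. Expanding the squares and applying Cauchy–Schwarz, we see that the sum changes by
$$-\frac2{s+1}\sum_{i\in S_t}\|\delta_i\|^2+\frac{\sum_{i\in S_t}\|\delta_i\|^2+\|\sum_{i\in S_t}\delta_i\|^2}{(s+1)^2}\le-\frac1{s+1}\sum_{i\in S_t}\|\delta_i\|^2 .$$

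*Quantization.* The errors are centered given the first two moves. Each sampled client receives one error and the server receives $s$ independent errors, all divided by $s+1$. In expectation the sum grows by at most $2s\varepsilon^2/(s+1)^2$.

Now take expectations, sum over $t$, and divide by $sT$. Since $\Phi_0=0\le\Phi_T$, identity (6) gives
$$\frac{\|Y^i_t-X_t\|_{\rm av}^2}{s+1}\le\|Y^i_t-\mu_t\|_{\rm av}^2-\|X^i_t-\mu_t\|_{\rm av}^2+\frac{2\varepsilon^2}{(s+1)^2}.$$
By the triangle inequality, the norm on the left is at least $|D-U|$. By the triangle inequality and (5), the difference of squares on the right is at most $2DU+U^2$. Therefore
$$(D-U)^2\le(s+1)(2DU+U^2)+\varepsilon^2 .$$
Rearranging and using $s+2\le3s$, we obtain
$$D^2\le6sDU+sU^2+\varepsilon^2\le\tfrac12D^2+19s^2U^2+\varepsilon^2 ,$$
which is the claim. ∎

### A.4 Descent at the Mean

*Proof of Lemma 3.6.* The averaging move preserves the sum of the models, so
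$$(n+1)(\mu_{t+1}-\mu_t)=-\sum_{i\in S_t}u^i_t+\frac1{s+1}\sum_{i\in S_t}(e^i_t+\hat e^i_t).$$
Given the history, $S_t$ and the local work, the last term is centered. The senders quantize independently, so its second moment is at most $(s+s^2)\varepsilon^2/(s+1)^2\le\varepsilon^2$. In particular, $\mathbb E_t[\mu_{t+1}-\mu_t]=-\alpha m_t$.

Any two distinct clients are both sampled with the same probability $p\le s^2/n^2$, and their updates are independent. Hence
$$\begin{aligned}\mathbb E_t\Big\|\sum_{i\in S_t}u^i_t\Big\|^2&=\frac sn\sum_i\mathbb E_t\|u^i_t\|^2+p\sum_{i\ne j}\langle\mathbb E_tu^i_t,\mathbb E_tu^j_t\rangle\\&\le\frac sn\sum_i\mathbb E_t\|u^i_t\|^2+\Big\|\frac sn\sum_i\mathbb E_tu^i_t\Big\|^2.\end{aligned}$$
The last term equals $(n+1)^2\alpha^2\|m_t\|^2$. Smoothness now gives
$$\mathbb E_tf(\mu_{t+1})\le f(\mu_t)-\alpha\langle\nabla f(\mu_t),m_t\rangle+\frac{L\alpha^2}2\|m_t\|^2+\frac{L}{2(n+1)^2}\Big(\frac sn\sum_i\mathbb E_t\|u^i_t\|^2+\varepsilon^2\Big).$$
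Since $\alpha L\le1$, the two terms containing $m_t$ sum to at most
$$\frac\alpha2\big(\|m_t-\nabla f(\mu_t)\|^2-\|\nabla f(\mu_t)\|^2\big).$$
Take expectations, sum over $t$, use $f(\mu_T)\ge f_*$, and divide by $\alpha T/2$. The lemma follows because $\alpha T=\sqrt{sT}$ and $\alpha(n+1)^2=s\eta^2H^2\sqrt{sT}$. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 3.2.* The rate was proved in Section 3.3. It remains to bound the bits and the failure probability.

Since $\eta_i\ge H/K$, we have $\sigma^2\le(K/H)^2V$. By (4) and the condition on $T$, it follows that $N=O(V+\Delta/L)$. Lemmas 3.4 and 3.5 then give $U=O(\varepsilon)$ and $D=O(s\varepsilon)$.

For each of the $2sT$ messages, the distance from input to key is $\|X_t-X^i_t\|$ or $\|Y^i_t-X_t\|$. By (6), the expected distance, averaged over messages, is at most $D+U$. By Jensen's inequality, the average $\ell$ of $\mathbb E\log\rho$ over all messages satisfies
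$$\ell\le\log\Big(R+\frac{D+U}{\gamma}\Big)=\log\big(R+O(sR^2)\big)=O(\log(sR)).$$

*Bits.* The expected number sent on $\mathcal E$ is $O(sTd\,\ell)$. Since $R\le3T^{3/d}$, we have $d\,\ell=O(d\log(s+1)+\log T)$.

*Failures.* Given its input and key, a message fails with probability $O(R^{-d}\log\rho)$. Within the range of Lemma 3.1 this follows from part 2. Outside that range it is trivial, because $\log\rho\ge R^d$. A union bound gives
$$1-\Pr[\mathcal E]=O(sTR^{-d}\ell)=O\Big(\frac{s\log(sR)}{T^2}\Big)=O(1/T),$$
where we used $R^d\ge T^3$, $R\le3T^3$ and $s^3=O(T)$. ∎

*Proof of Corollary 3.3.* Since $X_t-\mu_t=\frac1{n+1}\sum_i(X_t-X^i_t)$, we have $\|X_t-\mu_t\|_{\rm av}\le D$. Therefore
$$\|\nabla f(X_t)\|_{\rm av}^2\le2\|\nabla f(\mu_t)\|_{\rm av}^2+2L^2D^2=2N\le2\Gamma .$$
The actual run agrees with the ideal run on $\mathcal E$. ∎

### A.6 The Leading Constant for Slow Clients

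This example is not needed for the theorem. It shows that, for $\theta=1$ and small $sH^2$, the ideal run can violate (2).

Take $n=s=K=d=1$ and $f(x)=\frac12(x-1)^2$, so that $L=B=1$, $G=0$ and $\Delta=\frac12$. Use exact gradients, so that every $\sigma>0$ is admissible. The client takes one step with probability $H$. Let the quantization errors be independent and uniform on $[-\varepsilon,\varepsilon]$, as in dithered rounding. Part 1 of Lemma 3.1 allows such errors.

By (1),
$$\mu_{t+1}=\mu_t-\tfrac\eta2\,\mathcal H^1_t\,(X^1_t-1)+\tfrac14(e^1_t+\hat e^1_t),\qquad|X^1_t-\mu_t|\le\varepsilon/2 .$$
The second relation gives $(\mu_t-1)(X^1_t-1)\le2(\mu_t-1)^2+\varepsilon^2/16$. Let $a_t=\mathbb E(\mu_t-1)^2=\mathbb E|f'(\mu_t)|^2$. Since $\eta H=2/\sqrt T$, for $T\ge144$ we have
$$a_{t+1}\ge a_t-\frac2{\sqrt T}\Big(2a_t+\frac{\varepsilon^2}{16}\Big)+\frac{\varepsilon^2}{24}\ge\Big(1-\frac4{\sqrt T}\Big)a_t+\frac{\varepsilon^2}{32}.$$
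Now $a_0=1$ and $\varepsilon^2\ge4\Delta/(H^2T)$, so by induction
$$a_t\ge\min\Big\{1,\ \frac{\Delta}{32H^2\sqrt T}\Big\}\qquad\text{for all }t.$$
For $H=1/16$ and large $T$, the right side is $8\Delta/\sqrt T$. This exceeds (2) when $\sigma$ is small and $T$ is large.
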